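\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}
\title{Proactive D2D Coded Caching with Per-File Privacy:\\ The Optimal Linear Tradeoff for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
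\maketitle

\begin{abstract}
In proactive device-to-device (D2D) coded caching, $U$ users serve one another's requests from a library of $N$ files, and each file must be hidden from users who do not request it, from eavesdroppers, and from an attacker who reads caches over time. Zhang, Lin and Cheng obtained load $U/l$ with memory $\frac{Nl}{U-l}+\frac1l$, for $1\le l\le U-1$, using computationally secure keys. Under their per-file privacy requirement, and with keys dealt by the server, we give a scheme with information-theoretic security that has the load $\frac Ul-1+\frac l{U-1}$ and memory at most $\frac{Nl}{U}+l+2$. As $N\to\infty$, this tradeoff is exactly optimal among linear schemes for every $U$. Among all schemes, in the same limit, it is optimal at both ends and within a factor of two in between. In particular, the memory needed for the minimum load falls from about $N(U-1)$ to $N(U-1)/U+O(U)$. The same limiting tradeoff holds when every group of $o(N)$ files must be hidden jointly.
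\end{abstract}

\section{INTRODUCTION}
Much of the traffic in mobile networks consists of repeated requests for the same videos, and storage on user devices can absorb part of it. The devices are filled in a \emph{placement phase}, before the requests are known, and the missing data are sent in a \emph{delivery phase}. Maddah-Ali and Niesen \cite{MN} showed that a careful placement lets one coded transmission serve many users. Ji, Caire and Molisch \cite{JCM} obtained this gain in device-to-device (D2D) networks, where only the users transmit. With $U$ users and $N$ files, their memory-load pairs are $(Nl/U,(U-l)/l)$.

Two kinds of confidentiality have been added to this model. Secure delivery hides the library from an eavesdropper \cite{STC}. File privacy hides from each user the files that it did not request \cite{RPKP}. For D2D networks, Zewail and Yener \cite{ZY} met both requirements at load $U/l$ with memory $\frac{Nl}{U-l}+1+\frac1l$, and reached the minimum load $U/(U-1)$ with memory $N(U-1)$. The recent lifting construction of Fang, Liu and Kang gives the same points in a fully connected network \cite{FLKd2d}. For a shared link, those authors determined the end points of the tradeoff \cite{FLKend} and the whole tradeoff for three users \cite{FLKthree}. All these works on file privacy protect the unrequested files \emph{jointly}.

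Zhang, Lin and Cheng \cite{ZLC} also considered an attacker who collects cached packets over a long period, and let the users renew their caches as in proactive secret sharing \cite{HJKY}. Their main theorem gives the pairs
\begin{align}\label{eq-ZLC}
(M,R)=\left(\frac{Nl}{U-l}+\frac1l,\ \frac Ul\right),\qquad 1\le l\le U-1 .
\end{align}
The file of memory saved relative to \cite{ZY} comes from deriving keys cryptographically, so the security is computational. The model of \cite{ZLC} imposes privacy on \emph{each file separately}, like weak security in network coding \cite{BN} and index coding \cite{DSC}. Its scheme nevertheless shares every file with independent randomness, and this expands the whole library by the factor $U/(U-l)$.

In this paper we show that the expansion is unnecessary, and that the load can be reduced as well. We store the library without expansion and mask it with evaluations of one random polynomial. The polynomial is small, so its coefficients can be replicated at almost all users and delivered cheaply. A single merged key lets each user unmask its own file without learning the mask. The resulting load at memory about $Nl/U$ is
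\begin{align}\label{eq-rho}
\rho(l)=\frac{U-l}{l}+\frac{l}{U-1}.
\end{align}
We prove that a linear scheme with this load needs memory at least $Nl/U-1$, whatever its placement and delivery. For large libraries, the second term of \eqref{eq-rho} is therefore exactly what per-file privacy adds to the load of \cite{JCM} in linear schemes. For arbitrary schemes and large libraries, we prove optimality at both ends of the curve and a gap of at most two. Our scheme leaks nothing about any single file even if all file caches are read at all times. Finally, if computational security suffices, a variant improves both coordinates of \eqref{eq-ZLC} for all $N$, $U$ and $l$ when the files are long.

Several ingredients come from earlier work. The multicast messages are those of \cite{JCM}, the polynomial masks go back to \cite{Shamir}, and additive renewal is from \cite{HJKY,ZLC}. Merging keys is related to key superposition \cite{YT} and to the reuse of randomness in \cite{FLKend}. The computational variant applies Krawczyk's idea of sharing only short keys \cite{Kra}. Our entropy bounds adapt arguments of Yu, Maddah-Ali and Avestimehr \cite{YMA}; see \cite{IZY} for D2D bounds under uncoded placement. Our linear converse uses ranks of lifted subspaces and a deletion inequality. Tools of this kind also appear in a recent converse for linear regenerating codes \cite{Regen}.

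Paper Organization: The model is given in Section \ref{sec-system}. Section \ref{sec-main} states the results and constructs the scheme, which Section \ref{sec-example} illustrates. Section \ref{sec-analysis} contains numerical comparisons and the converse proofs, and Section \ref{sec-conclusion} closes with open questions.

\textbf{Notation}: We write $[n]=\{0,\ldots,n-1\}$, $[a,b]=\{a,\ldots,b\}$ and $y^+=\max\{y,0\}$. For a set $\cS$, $W_\cS=(W_n)_{n\in\cS}$. The vector $\bd[u\to n]$ is $\bd$ with entry $u$ replaced by $n$.

\section{SYSTEM MODEL}\label{sec-system}
There are $U\ge2$ users, indexed by $[U]$, and a library $\cW=(W_0,\ldots,W_{N-1})$ of $N\ge2$ independent uniform files of $B$ bits. As in \cite{ZLC}, the cache of user $u$ after $t$ updates is $Z_u^{(t)}=(Z_{0,u}^{(t)},Z_{1,u})$. It consists of a file cache and a static key cache, which together hold at most $MB$ bits.

\subsection{Placement Phase}
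\begin{itemize}
\item \textbf{Prefetching Stage:} The server fills the caches using the library and private randomness. The key caches are jointly independent of the library. Here we depart from \cite{ZLC}, where users agree on keys by a Diffie-Hellman protocol. To obtain information-theoretic security, we let the server deal the keys, as in \cite{ZY}.
\item \textbf{Renewal Stage:} For $t\in[1,T]$, the users obtain a fresh common random vector $\mathbf P^{(t)}$, unknown to outsiders. User $u$ replaces $Z_{0,u}^{(t-1)}$ by a function $Z_{0,u}^{(t)}$ of $(\mathbf P^{(t)},Z_{0,u}^{(t-1)})$. As in \cite{ZLC}, producing $\mathbf P^{(t)}$ is not counted in the load.
\end{itemize}

\subsection{Delivery Phase}
A demand vector $\bd\in[N]^U$ is announced, and user $u$ wants $W_{d_u}$. It broadcasts a function $X_{u,\bd}$ of $Z_u^{(T)}$, of length $R_{u,\bd}B$ bits. We put $X_\bd=(X_{u,\bd})_{u\in[U]}$. The load is $R=\max_\bd\sum_uR_{u,\bd}$.

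\subsection{System Constraints}
Fix a \emph{privacy order} $s\in[1,N-1]$. The following must hold for all $\bd$ and $u$.
\begin{itemize}
\item \textbf{Correctness:}
\begin{align}\label{c-dec}
H(W_{d_u}\mid X_\bd,Z_u^{(T)})=0 .
\end{align}
\item \textbf{File Privacy:} A user learns nothing about any $s$ unrequested files:
\begin{align}\label{c-user}
I(W_\cS;X_\bd,Z_u^{(0)},\mathbf P^{(1)},\ldots,\mathbf P^{(T)})=0,\qquad |\cS|=s,\ d_u\notin\cS .
\end{align}
An attacker who reads all file caches throughout placement learns nothing about any one file:
\begin{align}\label{c-all}
I\big(W_n;(Z_{0,v}^{(t)})_{v\in[U],t\in[T+1]}\big)=0,\qquad n\in[N].
\end{align}
An attacker who obtains all keys, and reads one file cache in each period, learns nothing about any $s$ files. That is, for every fixed sequence $u_0,\ldots,u_T$ of users,
\begin{align}\label{c-mobile}
I\big(W_\cS;(Z_{0,u_t}^{(t)})_{t\in[T+1]},(Z_{1,v})_{v\in[U]}\big)=0,\qquad |\cS|=s .
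\end{align}
\item \textbf{Security:}
\begin{align}\label{c-eve}
I(\cW;X_\bd)=0 .
\end{align}
\end{itemize}

Already for $s=1$, these conditions imply constraints (1)--(4) of \cite{ZLC}. There, the user and eavesdropper constraints concern one file at a time, and the attacker is only prevented from recovering a whole file from packets of mixed ages. The case $s=N-1$ is joint privacy against users. For smaller $s$, a user may learn combinations of more than $s$ unrequested files.

\begin{definition}\rm
A pair $(M,R)$ is \emph{achievable} if, for some $B$, a scheme with memory at most $M$ and load at most $R$ satisfies \eqref{c-dec}--\eqref{c-eve}. Let $R^*(M)$ be the infimum of the achievable loads. A scheme is \emph{linear} if the files and all randomness are uniform vectors over a finite field, the caches are linear functions of them, and each $X_{u,\bd}$ is linear in $Z_u^{(T)}$. The infimum over linear schemes is $R^*_{\rm lin}(M)$.
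\end{definition}

We will use the multicast messages of \cite{JCM} in the following form. Let $i\in[1,U-1]$ and let $m$ be a multiple of $i\binom Ui$. To split $A\in\F^m$ \emph{at level $i$} is to divide it into equal blocks $A[\cT,v]$, indexed by the $i$-subsets $\cT\subset[U]$ and the elements $v\in\cT$. The blocks with $u\in\cT$ form a vector $A|_u$ of $mi/U$ symbols.

\begin{lemma}[\cite{JCM}]\label{le-JCM}\rm
Let $A_0,\ldots,A_{U-1}\in\F^m$ be split at level $i$, and define
\[
Y_v=\Big(\sum_{k\in\cL\setminus\{v\}}A_k[\cL\setminus\{k\},v]\ :\ v\in\cL\subseteq[U],\ |\cL|=i+1\Big).
\]
Then $Y_v$ has $\frac{m(U-i)}{iU}$ symbols and is a linear function of $(A_k|_v)_k$. For each $u$, the vector $A_u$ is a fixed linear function of $(Y_v)_{v\ne u}$ plus a fixed linear function of $(A_k|_u)_k$.
\end{lemma}

Indeed, if $u\notin\cT$, the entry of $Y_v$ indexed by $\cT\cup\{u\}$ is $A_u[\cT,v]$ plus blocks whose index sets contain $u$.

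\section{MAIN RESULTS}\label{sec-main}
We first state the new memory-load pairs and then the bounds that they meet.

\begin{theorem}\label{th-ach}\rm
For all $l,j\in[1,U-1]$, $s\in[1,N-1]$ and $T\ge0$, a linear scheme of privacy order $s$ achieves
\begin{align}\label{eq-main}
R=\frac{U-l}{l}+\frac lj,\qquad M=\frac{Nl}{U}+\frac{slj}{U(U-j)}+1+\frac RU .
\end{align}
In particular, $j=U-1$ gives load $\rho(l)$ with $M\le Nl/U+sl+2$.
\end{theorem}

\begin{remark}\label{re-compare}\rm
For $s=1$ and $j=l$, the load is $U/l$, as in \eqref{eq-ZLC}. The memory is below $\frac{Nl}{U-l}+1+\frac1l$ by $\frac{(N-1)l^2}{U(U-l)}$. Hence it is below that of \eqref{eq-ZLC} whenever $(N-1)l^2>U(U-l)$, and this holds for every $l$ once $N>U^2-U+1$. For the other parameters, the computational keys of \cite{ZLC} may save more than we do. Theorem \ref{th-comp} covers all parameters in that setting.
\end{remark}

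Extend $\rho$ in \eqref{eq-rho} from the integers $1,\ldots,U-1$ to real $x\ge1$ by linear interpolation, with $\rho(x)=U/(U-1)$ for $x\ge U-1$. Since $\rho(l)-\rho(l+1)=\frac U{l(l+1)}-\frac1{U-1}$ for $l\in[1,U-1]$, the function $\rho$ is convex and nonincreasing.

\begin{theorem}\label{th-lin}\rm
For all $N,U\ge2$, every linear scheme satisfies $R\ge\rho\big(U(M+1)/N\big)$.
\end{theorem}

\begin{theorem}\label{th-gen}\rm
For all $N,U\ge2$, every scheme satisfies $M\ge N/U$ and, with $x=U(M+1)/N$,
\begin{align}
R&\ge\frac U{U-1}+\sum_{i=2}^{U-1}\frac{(U-ix)^+}{U-i}\ \ge\ \frac{\rho(x)}2,\label{eq-A}\\
R&\ge\frac U{U-1}+\frac{2(U-1-x)}{(U-1)^2}.\label{eq-B}
\end{align}
\end{theorem}

Both converses use only \eqref{c-dec} and
\begin{align}\label{eq-weak}
I(W_n;Z_u^{(T)})=0\qquad\text{for all }n,u,
\end{align}
which follows from per-file privacy under a demand with $d_u\ne n$. So they also hold under the weaker constraints stated in \cite{ZLC}.

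\begin{corollary}\label{co}\rm
i) If $\epsilon=\sqrt{s/N}<1/2$ and $M\ge(1+\epsilon)N/U+2$, then
\[
\rho\left(\frac{U(M+1)}N\right)\le R^*_{\rm lin}(M)\le\frac1{1-2\epsilon}\,\rho\left(\frac{U(M-2)}{(1+\epsilon)N}\right).
\]

ii) Fix $U$ and $\mu>1/U$, and let $N\to\infty$ with $s=o(N)$. Then $R^*_{\rm lin}(\mu N)\to\rho(U\mu)$. Moreover, $\limsup_N R^*_{\rm lin}(\mu N)/R^*(\mu N)$ is at most $2$, equals $1$ for $\mu\ge1-1/U$, and tends to $1$ as $\mu\downarrow1/U$.

iii) For all $N$, $U$ and $s$, the minimum load is $U/(U-1)$. The infimum $M^*$ of the memories at which some scheme attains it satisfies
\[
-1\le M^*-\frac{N(U-1)}U\le\frac{s(U-1)^2}{U}+\frac U{U-1}.
\]
\end{corollary}

For the last result, a constraint $I(W_\cS;V)=0$ holds \emph{computationally} if no polynomial-time test distinguishes $(W_\cS,V)$ from $(W'_\cS,V)$ with nonnegligible advantage, where $W'_\cS$ is an independent copy of $W_\cS$.

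\begin{theorem}\label{th-comp}\rm
Fix $N,U,T$ and $l\in[1,U-1]$. Assume a pseudorandom generator from $\lambda$ bits to $B=\mathrm{poly}(\lambda)$ bits, where $\lambda$ and $B$ are multiples of suitable constants. Then there is a scheme with
\[
(M,R)=\left(\frac{Nl}U+O\Big(\frac\lambda B\Big),\ \frac{U-l}l+O\Big(\frac\lambda B\Big)\right)
\]
that satisfies \eqref{c-dec} exactly, and \eqref{c-user}--\eqref{c-eve} computationally with $s=N-1$.
\end{theorem}

We prove Theorems \ref{th-ach} and \ref{th-comp} in this section. The other statements are proved in Subsection \ref{sec-performance}.

\subsection{Placement Phase}
\subsubsection{Prefetching Stage}
View each file as a vector in $\F^F$, where $\F=\F_{2^L}$, and put
\[
F'=\frac{Fl}{U-j},\qquad b=\frac{Fl}U=\frac{F'(U-j)}U .
\]
Choose $F$ so that $F$ is a multiple of $l\binom Ul$ and $F'$ is a multiple of $j\binom Uj$, and take $2^L>\max\{N,F+F'\}$. File vectors, of length $F$, are split at level $l$. Mask vectors, of length $F'$, are split at level $j$. Thus a user \emph{holds} $b$ coordinates of a file vector and \emph{misses} $b$ coordinates of a mask vector.

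Fix distinct nonzero $\beta_0,\ldots,\beta_{N-1}\in\F$ and a Cauchy matrix $G\in\F^{F\times F'}$. Every square submatrix of $G$ is invertible. The server draws independent uniform vectors $Q\in\F^F$ and $\Lambda_1^{(0)},\ldots,\Lambda_s^{(0)}\in\F^{F'}$. In period $t$, the mask and the masked version of $W_n$ are
\begin{align}\label{eq-mask}
S_n^{(t)}=\sum_{i=1}^s\beta_n^i\Lambda_i^{(t)},\qquad C_n^{(t)}=W_n+Q+GS_n^{(t)} .
\end{align}
The file cache of user $u$ is
\begin{align}\label{eq-filecache}
Z_{0,u}^{(t)}=\Big((C_n^{(t)}|_u)_{n\in[N]},\ (\Lambda_i^{(t)}|_u)_{i\in[1,s]}\Big).
\end{align}
It determines $S_n^{(t)}|_u$ for every $n$.

With $R$ as in \eqref{eq-main}, the server also draws independent uniform pads $K_0,\ldots,K_{U-1}\in\F^{RF/U}$. Let $K$ be their concatenation. The key cache of user $u$ is
\begin{align}\label{eq-keycache}
Z_{1,u}=(K_u,J_u),\qquad J_u=Q+D_uK\in\F^F,
\end{align}
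where the matrix $D_u$, defined in \eqref{eq-D} below, does not depend on the demand. The two caches hold $Nb+sF'j/U+RF/U+F=MF$ symbols, with $M$ as in \eqref{eq-main}. Note that $R\le(U-l)+l=U$, so the keys occupy at most two files.

\subsubsection{Renewal Stage}
The vector $\mathbf P^{(t)}=(P_1^{(t)},\ldots,P_s^{(t)})$ is uniform on $(\F^{F'})^s$, and
\[
\Lambda_i^{(t)}=\Lambda_i^{(t-1)}+P_i^{(t)} .
\]
To maintain \eqref{eq-filecache}, user $u$ adds $P_i^{(t)}|_u$ to its part of $\Lambda_i^{(t-1)}$, and adds $(G\sum_i\beta_n^iP_i^{(t)})|_u$ to its part of $C_n^{(t-1)}$. Renewing the entire library thus takes $sl/(U-j)$ files of common randomness.

\subsection{Delivery Phase}
Apply Lemma \ref{le-JCM} at level $l$ to $(C_{d_k}^{(T)})_k$ and at level $j$ to $(S_{d_k}^{(T)})_k$. Let $Y_v$ be the concatenation of the two messages of user $v$, which it can compute from its file cache. The vector $Y=(Y_v)_v$ has
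\[
F\,\frac{U-l}l+F'\,\frac{U-j}j=RF
\]
symbols, divided equally among the users. By Lemma \ref{le-JCM} and \eqref{eq-mask},
\begin{align}\label{eq-D}
W_{d_u}+Q=C_{d_u}^{(T)}-GS_{d_u}^{(T)}=D_uY+e_{u,\bd},
\end{align}
where $e_{u,\bd}$ is a function of $Z_{0,u}^{(T)}$, and $D_u$ is composed of $G$ and the fixed linear maps of the lemma. User $v$ broadcasts
\[
X_{v,\bd}=Y_v+K_v .
\]

\subsection{Achievability}
\textbf{Correctness:} By \eqref{eq-keycache} and \eqref{eq-D}, user $u$ recovers
\begin{align}\label{eq-decode}
D_uX_\bd+e_{u,\bd}-J_u=W_{d_u}.
\end{align}

\textbf{File Privacy:} The vector $\xi=(\cW,Q,(\Lambda_i^{(t)})_{i,t},K)$ is uniform, and all variables of the scheme are functions of it. We use the following observation. Suppose that for each $w$ there is a translation of $\xi$ that fixes a variable $V$ and adds $w$ to $W_\cS$. Then $\Pr(V=v,W_\cS=w)$ does not depend on $w$, so $V$ is independent of $W_\cS$.

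Take $\Delta_0,\ldots,\Delta_s\in\F^F$ and users $u_0,\ldots,u_T$. For $i\in[1,s]$ and $u\in[U]$, there is $\Gamma_{i,u}\in\F^{F'}$ with
\[
\Gamma_{i,u}|_u=0,\qquad (G\Gamma_{i,u})|_u=\Delta_i|_u .
\]
This is because the submatrix of $G$ on the $b$ rows that $u$ holds and the $b$ columns that $u$ misses is invertible. Consider the translation
\begin{align}\label{eq-shift}
W_n\mapsto W_n+\sum_{i=0}^s\beta_n^i\Delta_i,\qquad Q\mapsto Q-\Delta_0,\qquad \Lambda_i^{(t)}\mapsto\Lambda_i^{(t)}-\Gamma_{i,u_t},\qquad K\mapsto K .
\end{align}
It adds $\sum_{i=1}^s\beta_n^i(\Delta_i-G\Gamma_{i,u_t})$ to $C_n^{(t)}$. Hence it fixes $Z_{0,u_t}^{(t)}$ for every $t$.

i) Privacy against Users: Take $u_t=u$ for all $t$. Then \eqref{eq-shift} fixes $V=(Z_{0,u}^{(0)},\mathbf P^{(1)},\ldots,\mathbf P^{(T)})$. By polynomial interpolation, it can add arbitrary vectors to any $s+1$ files. So $V$ is independent of $(W_\cS,W_{d_u})$, and therefore $W_\cS$ is independent of $(V,W_{d_u})$.

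Since $K$ is uniform, $X_\bd=Y+K$ is independent of $(\cW,Q,(\Lambda_i^{(t)})_{i,t})$. Thus $W_\cS$ is independent of $(X_\bd,V,W_{d_u})$. This triple determines $Z_{0,u}^{(T)}$. It also determines the key cache, because $K_u=X_{u,\bd}-Y_u$ and $J_u$ is given by \eqref{eq-decode}. This proves \eqref{c-user}.

ii) Privacy against the Attacker: With $\Delta_1=\cdots=\Delta_s=0$, the translation fixes every file cache in every period and adds an arbitrary $\Delta_0$ to $W_n$. This proves \eqref{c-all}. With $\Delta_0=0$, it fixes all key caches as well as the caches $Z_{0,u_t}^{(t)}$. The matrix $(\beta_n^i)_{n\in\cS,i\in[1,s]}$ is invertible for $|\cS|=s$, so the translation can add an arbitrary vector to $W_\cS$. This proves \eqref{c-mobile}.

\textbf{Security:} We saw in i) that $X_\bd$ is independent of $\cW$, which is \eqref{c-eve}. Theorem \ref{th-ach} is proved.

\begin{IEEEproof}[Proof of Theorem \ref{th-comp}]
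Let $g$ be the generator. Draw independent uniform $\lambda$-bit seeds $\sigma_n$ and put $E_n=W_n\oplus g(\sigma_n)$. Store the $E_n$ in the file caches at level $l$ and deliver them by Lemma \ref{le-JCM}, without pads. In parallel, run the scheme of Theorem \ref{th-ach} with $s=N-1$ on the library $(\sigma_n)_n$. This adds $O(\lambda)$ bits to each cache and to the delivery. User $u$ obtains $E_{d_u}$ and $\sigma_{d_u}$, and hence its file.

Consider one of the constraints \eqref{c-user}--\eqref{c-eve}, with protected files $W_\cS$. The observation in it is an efficiently computable function of $(E_n)_{n\in[N]}$ and the corresponding observation $V'$ in the seed scheme. By Theorem \ref{th-ach}, $V'$ is independent of $\sigma_\cS$. The $E_n$ with $n\notin\cS$ are uniform and independent of $(W_\cS,\sigma_\cS,V')$. So $(W_\cS,V',(E_n)_{n\notin\cS})$ is independent of $\sigma_\cS$, and it can be sampled efficiently. Replacing the $g(\sigma_n)$, $n\in\cS$, by independent uniform strings is therefore undetectable in polynomial time. After this replacement, the observation is independent of $W_\cS$.
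\end{IEEEproof}

\section{EXAMPLE}\label{sec-example}
The following small system shows the two storage levels and the role of the merged key.

\begin{example}\rm
Let $U=3$, $N=6$, $s=1$, $l=1$ and $j=2$, so that $F'=F$. Split $W_n$ and $Q$ into thirds $W_{n,u}$ and $Q_u$. Split $\Lambda_1$ into thirds $a_0,a_1,a_2$, where $a_k$ is held by the two users other than $k$. We omit the period index. All nine blocks of $G$ may be taken to be identity matrices, since the submatrices used in the privacy proof are then invertible. User $u$ stores
\[
C_{n,u}=W_{n,u}+Q_u+\beta_n(a_0+a_1+a_2)\quad(n\in[6]),\qquad a_k\quad(k\ne u).
\]
An update adds a fresh uniform vector to $(a_0,a_1,a_2)$ and adjusts the $C_{n,u}$.

Split $a_k$ into halves $a_k^v$, $v\ne k$. Before padding, the messages for $\bd=(0,1,2)$ are
\begin{align*}
Y_0&=(C_{1,0},\ C_{2,0},\ \beta_1a_1^0+\beta_2a_2^0),\\
Y_1&=(C_{0,1},\ C_{2,1},\ \beta_0a_0^1+\beta_2a_2^1),\\
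Y_2&=(C_{0,2},\ C_{1,2},\ \beta_0a_0^2+\beta_1a_1^2).
\end{align*}
From $Y_1$, $Y_2$ and its file cache, user $0$ could compute $C_0$ and $a_0$, and then $W_0+Q$. It must not learn $a_0$ itself, since this would expose $W_{n,0}-W_{0,0}$ for every $n$. It therefore performs the same linear computation on the padded messages. The key $J_0$ removes $Q$ and the accumulated pad from the final result only.

Each message has $5/6$ of the size of a file, so $R=5/2$ and $M=2+\frac23+1+\frac56=\frac92$. The pairs \eqref{eq-ZLC} are $(4,3)$ and $(25/2,3/2)$, and memory sharing between them needs $M=41/6$ for the same load.
\end{example}

\section{PERFORMANCE ANALYSIS}\label{sec-analysis}
\subsection{Numerical results}
Table \ref{tab} lists the memory needed for several loads when $U=20$ and $s=1$. For $N=20$ we use $(l,j)=(2,2)$, $(5,5)$, $(8,16)$, $(16,16)$ and $(19,19)$. For $N=1000$ we use $j=19$ and share memory between consecutive values of $l$. The first row for $N=20$ lies outside the range of Remark \ref{re-compare}.

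For many users and a much larger library, at $M=\mu N$ with $0<\mu\le1$, the load falls from about $1+1/\mu$ to about $1/\mu-1+\mu$. At $\mu=3/4$, these values are $7/3$ and $13/12$.

\begin{table}[h]
\centering
\caption{Memory in files for a given load, with $U=20$ and $s=1$}\label{tab}
\begin{tabular}{c rrr rrr}
\toprule
&\multicolumn{3}{c}{$N=20$}&\multicolumn{3}{c}{$N=1000$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Load&\cite{ZLC}&Theorem \ref{th-ach}&Linear bound&\cite{ZLC}&Theorem \ref{th-ach}&Linear bound\\
\midrule
$10$&2.7&3.5&0.9&111.6&98.8&94.5\\
$4$&6.9&6.3&3.2&333.5&216.3&210.1\\
$2$&20.1&10.7&6.7&1000.1&395.5&386.0\\
$5/4$&80.1&20.3&11.6&4000.1&645.0&630.9\\
$20/19$&380.1&38.1&18.0&19000.1&969.1&949.0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Performance}\label{sec-performance}
In this subsection $Z_u=Z_u^{(T)}$, and $\Omega$ denotes all the randomness of the scheme, which is independent of $\cW$. Entropies and dimensions are normalized so that a file has size one. By \eqref{c-dec}, the caches together determine the library, so $M\ge N/U$.

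For an uncoded placement, one can count the data held by exactly $m$ users. We first develop a substitute for this count that applies to arbitrary subspaces.

Let $\sV$ be a finite-dimensional vector space over a field with distinct nonzero elements $\alpha_0,\ldots,\alpha_{U-1}$. For $r\ge1$, define the injective linear map
\[
\ell_{r,u}:\sV\to\sV^r,\qquad \ell_{r,u}(a)=(a,\alpha_ua,\ldots,\alpha_u^{r-1}a).
\]
For a tuple $\mathbf A=(\sA_0,\ldots,\sA_{U-1})$ of subspaces of $\sV$, put
\[
\sL_r=\sum_u\ell_{r,u}(\sA_u),\qquad
\sK_r=\Big\{(a_u)_u\in\prod_u\sA_u:\ \sum_u\ell_{r,u}(a_u)=0\Big\},
\]
and $\sK_0=\prod_u\sA_u$. Let $\sP_{r,u}\subseteq\sA_u$ be the projection of $\sK_r$ on coordinate $u$, and let $f_r=\dim\sK_r-\dim\sK_{r+1}$. We write $f_r(\mathbf A)$, and so on, when the tuple needs to be named.

\begin{lemma}\label{le-profile}\rm
i) We have $\dim\sum_u\sA_u=f_0\ge f_1\ge\cdots\ge f_U=0$. Also, $\dim\sL_r=\sum_{i<r}f_i$ and $\sum_u\dim\sA_u=\sum_{i<U}f_i$.

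ii) If $r\in[1,U-1]$ and $\sP_{r,u}\subseteq\sA'_u\subseteq\sA_u$ for all $u$, then
\[
\sum_u(\dim\sA_u-\dim\sA_u')\le\Big(f_0-\dim\sum_u\sA'_u\Big)+\sum_{i=1}^{r-1}(f_i-f_r)\le\sum_{i=0}^{r-1}(f_i-f_r).
\]
\end{lemma}
\begin{IEEEproof}
i) Put $m_r(a)=\sum_u\alpha_u^ra_u$. The kernel of $m_r$ on $\sK_r$ is $\sK_{r+1}$, so $f_r=\dim m_r(\sK_r)$. This gives the value of $f_0$. If $a\in\sK_{r+1}$, then $a'=(\alpha_ua_u)_u$ lies in $\sK_r$ and $m_r(a')=m_{r+1}(a)$. Hence $f_{r+1}\le f_r$. The Vandermonde matrix is invertible, so $\sK_U=0$. The two sums now follow by telescoping, since $\dim\sL_r=\dim\sK_0-\dim\sK_r$.

ii) The hypothesis gives $\sK_i(\mathbf A')=\sK_i(\mathbf A)$ for $i\ge r$, so $f_i(\mathbf A')=f_i$ for $i\ge r$. By i), the left side equals $\sum_{i<r}(f_i-f_i(\mathbf A'))$. Applying i) to $\mathbf A'$ gives $f_0(\mathbf A')=\dim\sum_u\sA_u'$, and $f_i(\mathbf A')\ge f_r(\mathbf A')=f_r$ for $i<r$.
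\end{IEEEproof}

The numbers $g_m=f_{m-1}-f_m$, $m\in[1,U]$, are the required substitute. They satisfy
\begin{align}\label{eq-g}
g_m\ge0,\qquad\sum_mg_m=\dim\sum_u\sA_u,\qquad\sum_mm\,g_m=\sum_u\dim\sA_u .
\end{align}

\begin{lemma}\label{le-cache}\rm
Let $\sW=\sum_u\sA_u$, $r\in[2,U-1]$ and $c_{r,u}=\dim(\sL_r+\ell_{r,u}(\sW))-\dim\sL_r$. Then
\[
\sum_uc_{r,u}\ge\sum_{m=1}^{r-1}(U-m)g_m .
\]
\end{lemma}
\begin{IEEEproof}
The map $\sW^r\to\sW^{r-1}$, $(w_i)_{i\in[r]}\mapsto(w_{i+1}-\alpha_uw_i)_{i\in[r-1]}$, has kernel $\ell_{r,u}(\sW)$. It sends $\ell_{r,v}(a)$ to $(\alpha_v-\alpha_u)\ell_{r-1,v}(a)$. Therefore
\[
\dim(\sL_r+\ell_{r,u}(\sW))=f_0+\dim\sum_{v\ne u}\ell_{r-1,v}(\sA_v).
\]
The last sum meets $\ell_{r-1,u}(\sA_u)$ in $\ell_{r-1,u}(\sP_{r-1,u})$, so its dimension is $\dim\sL_{r-1}-\dim\sA_u+\dim\sP_{r-1,u}$. Thus
\[
c_{r,u}=f_0-f_{r-1}-(\dim\sA_u-\dim\sP_{r-1,u}).
\]
Here $f_0-f_{r-1}=\sum_{m<r}g_m$. By Lemma \ref{le-profile} ii) at order $r-1$, the terms in parentheses sum over $u$ to at most $\sum_{i=0}^{r-2}(f_i-f_{r-1})=\sum_{m<r}m\,g_m$.
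\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th-lin}]
Let $\sV$ be the space of linear forms in $(\cW,\Omega)$. Let $\sW_n$, $\sZ_u$ and $\sX_u$ be the subspaces spanned by the symbols of $W_n$, $Z_u$ and $X_{u,\bd}$. Put $\sW=\sum_n\sW_n$ and $\sX=\sum_u\sX_u$. The encoding rule, \eqref{c-dec} and \eqref{eq-weak} say that
\[
\sX_u\subseteq\sZ_u,\qquad\sW_{d_u}\subseteq\sZ_u+\sX,\qquad\sW_n\cap\sZ_u=0 .
\]
Extending scalars preserves these relations and all dimensions, so we may assume that the field has more than $U$ elements.

\emph{Step 1: one demand vector.} Let $\sY_u=\sX\cap(\sZ_u+\sW_{d_u})$ and $\mathbf Y=(\sY_u)_u$. Then
\begin{align}\label{eq-Y}
\sX_u\subseteq\sY_u\cap\sZ_u,\qquad\sum_u\sY_u=\sX,\qquad\sW_{d_u}\subseteq\sY_u+\sZ_u .
\end{align}
In this step $f_i=f_i(\mathbf Y)$ and $h_r=f_1+\cdots+f_{r-1}$. We have $h_2=f_1\le f_0=\dim\sX\le R$. By \eqref{eq-Y} and $\sW_{d_u}\cap\sZ_u=0$,
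\[
\dim\sY_u-\dim\sX_u\ge\dim\big((\sY_u+\sZ_u)/\sZ_u\big)\ge1 .
\]
Hence $h_U=\sum_u\dim\sY_u-\dim\sX\ge U$.

For $r\in[2,U-1]$, define
\[
a_{r,u}(\bd)=\dim\sY_u-\dim(\sX_u+\sP_{r,u}(\mathbf Y)).
\]
The subspaces $\sX_u+\sP_{r,u}(\mathbf Y)$ sum to $\sX$, so the first inequality of Lemma \ref{le-profile} ii) gives
\[
\sum_ua_{r,u}(\bd)\le h_r-(r-1)f_r=r(r-1)\left(\frac{h_r}{r-1}-\frac{h_{r+1}}r\right).
\]
Divide by $r(r-1)$ and sum over $r$. The right side telescopes to $h_2-h_U/(U-1)$, and so
\begin{align}\label{eq-step1}
R\ge\frac U{U-1}+\sum_{r=2}^{U-1}\frac1{r(r-1)}\sum_ua_{r,u}(\bd).
\end{align}

\emph{Step 2: varying one request.} Let $\pi:\sV\to\sW$ set the coefficients of $\Omega$ to zero. For a fixed $\bd$, let $\mathbf A$ consist of the subspaces $\sA_v=\pi(\sZ_v)+\sW_{d_v}$. They have dimension at most $M+1$. They sum to $\sW$, since $\sW\subseteq\sum_v\sZ_v$. Write $c_{r,u}(\bd)$ and $g_m(\bd)$ for the numbers attached to $\mathbf A$.

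Fix $r$ and $u$, and consider the linear map
\[
\theta:\sV\to\sW^r/\sL_r(\mathbf A),\qquad\theta(y)=\ell_{r,u}(\pi y)+\sL_r(\mathbf A).
\]
It vanishes on $\sZ_u$, and $\dim\theta(\sW)=c_{r,u}(\bd)$.

Now let $\sX_u$ and $\mathbf Y$ refer to the demand $\bd[u\to n]$. For $v\ne u$ we still have $\pi(\sY_v)\subseteq\sA_v$. Every $(y_v)_v\in\sK_r(\mathbf Y)$ therefore satisfies
\[
\ell_{r,u}(\pi y_u)=-\sum_{v\ne u}\ell_{r,v}(\pi y_v)\in\sL_r(\mathbf A).
\]
So $\theta$ vanishes on $\sX_u+\sP_{r,u}(\mathbf Y)$. Since $\sW_n\subseteq\sY_u+\sZ_u$, we obtain
\[
\dim\theta(\sW_n)\le\dim\theta(\sY_u)\le a_{r,u}(\bd[u\to n]).
\]
Summing over $n$ gives
\begin{align}\label{eq-step2}
\sum_na_{r,u}(\bd[u\to n])\ge c_{r,u}(\bd).
\end{align}

\emph{Step 3: averaging.} Let $\bd$ be uniform on $[N]^U$, and put $p_m=\E[g_m(\bd)]/N$. By \eqref{eq-g}, $p$ is a probability distribution on $[1,U]$ with mean at most $U(M+1)/N$. The left side of \eqref{eq-step2} has expectation $N\,\E[a_{r,u}(\bd)]$, so Lemma \ref{le-cache} gives
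\[
\E\sum_ua_{r,u}(\bd)\ge\sum_{m<r}(U-m)p_m .
\]
Substituting this into the expectation of \eqref{eq-step1},
\[
R\ge\frac U{U-1}+\sum_{m=1}^{U-1}p_m(U-m)\left(\frac1m-\frac1{U-1}\right)=\sum_{m=1}^Up_m\,\rho(m).
\]
As $\rho$ is convex and nonincreasing, Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th-gen}]
Let $\bd$ be uniform on $[N]^U$. Entropies are computed for fixed $\bd$ and then averaged. Put $O_k=(Z_k,W_{d_k})$, and let $\phi_i$ be the average of $H(X_\bd\mid O_\cT)$ over $\bd$ and the $i$-subsets $\cT\subseteq[U]$. Then $\phi_0\le R$.

\emph{The first bound in \eqref{eq-A}.} Let $i\in[1,U-1]$, $|\cT|=i-1$ and $k\notin\cT$. Since $X_{k,\bd}$ is a function of $Z_k$ and user $k$ decodes,
\begin{align*}
H(X_\bd\mid O_\cT)&\ge H(X_{k,\bd}\mid O_\cT)+H(X_\bd\mid O_\cT,Z_k)\\
&=H(X_{k,\bd}\mid O_\cT)+H(W_{d_k}\mid O_\cT,Z_k)+H(X_\bd\mid O_{\cT\cup\{k\}}).
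\end{align*}
The signals of $\cT$ are known from $O_\cT$. So the first term, summed over the $U-i+1$ choices of $k$, is at least $H(X_\bd\mid O_\cT)$. Let $\gamma_i$ be the average of the second term. We get $\phi_{i-1}\ge\frac{\phi_{i-1}}{U-i+1}+\gamma_i+\phi_i$, that is,
\begin{align}\label{eq-rec}
\frac{\phi_{i-1}}{U-i+1}\ge\frac{\gamma_i}{U-i}+\frac{\phi_i}{U-i}.
\end{align}
By \eqref{eq-weak}, $\gamma_1=1$. In general, $\sum_nH(W_n\mid O_\cT,Z_k)\ge H(\cW\mid O_\cT,Z_k)\ge N-i(M+1)$, so $\gamma_i\ge(1-ix/U)^+$. Summing \eqref{eq-rec} over $i$ proves the bound.

\emph{The factor two.} If $x\ge U-1$, then $\rho(x)=U/(U-1)$ and there is nothing to prove. So let $U\ge3$ and $1\le x<U-1$, and put $y=U/x\le U$. For real $y\ge1$,
\[
\sum_{i\ge1}(1-i/y)^+\ge\frac{y-1}2,\qquad\sum_{i\ge1}i(1-i/y)^+\ge\frac{y^2-1}6 .
\]
Indeed, equality holds at integers, and between consecutive integers the left sides are affine in $1/y$ while the right sides are convex in $1/y$. The $i$-th summand in \eqref{eq-A} is at least $(1-i/y)^+(1+i/U)$. Using $\frac U{U-1}\ge1+\frac1U$ and subtracting the terms with $i=1$, we find that twice the middle expression of \eqref{eq-A} is at least
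\begin{align}\label{eq-twice}
y-1+\frac2y+\frac{y^2-1}{3U}=\frac Ux-1+\left(\frac{2x}U-\frac1{3U}\right)+\frac U{3x^2}.
\end{align}
On the other hand, with $l=\lfloor x\rfloor$,
\[
\rho(x)=\frac Ux-1+\frac x{U-1}+\frac{U(x-l)(l+1-x)}{x\,l(l+1)}\le\frac Ux-1+\frac{3x}{2U}+\frac U{4x^2}.
\]
Since $x\ge1$, this is at most \eqref{eq-twice}.

\emph{The bound \eqref{eq-B}.} Let $V_k=(X_{\bd[k\to n]})_{n\in[N]}$. The pair $(Z_k,V_k)$ determines $\cW$. For any ordering $\prec$ of the users, it follows that
\[
N-M-1\le H(\cW\mid O_k,\Omega)\le H\big(V_k\mid(V_v)_{v\prec k},\Omega\big)+\sum_{v\prec k}H(V_v\mid O_k).
\]
Summed over $k$, the first terms on the right give $H((V_k)_k\mid\Omega)\le N$. For $v\ne k$, subadditivity gives $\E\,H(V_v\mid O_k)\le N\,\E\,H(X_\bd\mid O_k)$. Average over $\bd$, and over an ordering and its reverse. After division by $N$,
\[
U-1-x\le\frac{U(U-1)}2\,\phi_1 .
\]
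By \eqref{eq-rec} with $i=1$, $\phi_1\le(U-1)R/U-1$. This gives \eqref{eq-B}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co}]
i) The lower bound is Theorem \ref{th-lin}. For the upper bound, take $j=U-\lceil\epsilon U\rceil$. Then $j/(U-j)\le1/\epsilon$ and $j\ge U-1-\epsilon U\ge(1-2\epsilon)(U-1)>0$. For every $l$, Theorem \ref{th-ach} gives memory at most $(1+\epsilon)Nl/U+2$ and load at most $\rho(l)/(1-2\epsilon)$. Running independent schemes over a common field on disjoint parts of the files preserves linearity and \eqref{c-dec}--\eqref{c-eve}. So the same bounds hold for every rational $l$ between $1$ and $U-1$. The claim follows because $\rho$ is continuous, and constant beyond $U-1$.

ii) The limit follows from i), since $\epsilon\to0$. The other statements follow from \eqref{eq-A}. Its middle expression is continuous in $x$, and it equals $\rho(x)$ at $x=1$ and for $x\ge U-1$.

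iii) By \eqref{eq-A}, $R\ge U/(U-1)$. By \eqref{eq-B}, equality forces $x\ge U-1$, which is the lower bound on $M^*$. Theorem \ref{th-ach} with $l=j=U-1$ attains this load and gives the upper bound.
\end{IEEEproof}

\section{CONCLUSION}\label{sec-conclusion}
Per-file privacy, secure delivery and cache renewal can be obtained in a D2D network without expanding the stored library. For large libraries, the optimal load of linear schemes is $\rho(UM/N)$. In that limit, nonlinear schemes gain at most a factor of two, and nothing at either end of the curve. Whether they gain anything in between remains open, as does the exact tradeoff when $N$ is comparable to $U$.

\end{document}
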